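# Momentum Attains the Exact Optimal Rate of Cyclic Federated Optimization under Unbounded Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When clients take turns, classical momentum does not remove the effect of statistical heterogeneity. We ask how well any algorithm can do in this setting, and whether some momentum rule gets there. For $p$ smooth, strongly convex clients visited cyclically, with no bound on heterogeneity, we determine the optimal worst-case linear rate exactly, for every $p$ and every condition number $\kappa$. We treat both one gradient per round and unlimited local computation. In the latter case the optimal contraction per round is $e^{-\lambda}$, where $\frac{\sinh p\lambda}{p\sinh\lambda}=\frac{\kappa+1}{\kappa-1}$. Both rates are attained by explicit momentum rules with constant coefficients. For large $p$ and $\kappa$, these rules need $2\sqrt3$ times fewer gradients than the best full-gradient method, and local computation brings no further gain. Finally, no deterministic algorithm improves $\lambda$ by more than a factor $\sqrt{\kappa/(\kappa-1)}$, even if it chooses its clients adaptively.

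## I. Introduction

In Federated Learning (FL), a server trains one model on data held by many clients, and it can reach only some of them in each round. Because their data differ, their gradients do not vanish at the global optimum. An algorithm that reacts to the active client is therefore pushed away from the solution even after finding it.

Momentum is a natural remedy, since it carries information from clients that are currently absent. Under full participation it removes the need for a heterogeneity bound [2], and Generalized Heavy-Ball Momentum (GHBM) was proposed to obtain the same effect when clients participate cyclically [3]. Zaccone, Karimireddy and Masone [1] showed that classical momentum does not achieve this. They model the algorithm as a linear system in which heterogeneity is a periodic input. For two clients, fixed momentum, and constant or polynomial step-sizes, they obtain sublinear rates that scale with the heterogeneity.

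That result limits one update rule. It leaves open what limits the setting itself: *what is the best rate that any algorithm can guarantee under cyclic participation and unbounded heterogeneity, and can momentum reach it?*

We answer both parts exactly. The linear-system view of [1] suggests the method: treat the momentum rule as a filter, require it to reject every periodic input of mean zero, and optimize what remains. The resulting filters are optimal among all deterministic algorithms, linear or not.

**Contributions.**

- We find the optimal linear rate with one gradient per round (Thm. III.5) and with unlimited local computation (Thm. III.6), for every period and condition number.
- We attain both rates with single-loop, constant-coefficient momentum rules. Their guarantees contain no heterogeneity term.
- We show that taking turns is strictly faster per gradient than computing full gradients, and we determine how much local steps can add (Cor. III.7).
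- We prove that the cyclic order is optimal among all deterministic orders, including adaptive ones, up to a factor $\sqrt{\kappa/(\kappa-1)}$ (Thm. III.8). This gives the sharp deterministic complexity of ill-conditioned finite sums with proximal oracles.

## II. Related Works

Incremental gradient descent converges sublinearly on heterogeneous problems [4], [5], and momentum can reduce its bias without removing it [6]. Aggregating the last $p$ gradients restores linear convergence [7]–[9], with guarantees of order at least $p\kappa\log(1/\varepsilon)$ rounds. We know of no earlier constant-coefficient cyclic gradient method with an accelerated guarantee on the whole smooth, strongly convex class.

The closest lower bounds are those of Woodworth and Srebro [10]. They show that deterministic finite-sum methods need order $p\sqrt\kappa\log(1/\varepsilon)$ oracle calls, whereas random sampling needs only order $(p+\sqrt{p\kappa})\log(1/\varepsilon)$. The deterministic order is attained by freezing the model for a cycle and accelerating the full gradient. Bounds up to constants therefore cannot tell whether updating within a cycle, working locally, or reordering the clients helps at all.

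Exact rates were known in two boundary cases. For one function, triple momentum [11] attains the factor $1-1/\sqrt\kappa$, which Drori and Taylor proved optimal [12]. For two functions with proximal oracles, the contraction of Peaceman–Rachford splitting [13] matches the split tridiagonal construction of [14]. Our formulas recover both rates.

Several tools are borrowed. Lemma A.2 applies the weighted off-by-one inequality of [15] to each client. Designing optimization methods by complex interpolation follows robust control, as in [16]. Prop. III.3 is an instance of the internal model principle [17]. Lemma A.3 is the resisting oracle of [18], and Lemma A.4 is a self-similar variant of the construction in [12].

## III. The Optimal Rate under Cyclic Participation

### A. Preliminaries

**Setting.** There are $p$ clients. The goal is to find the minimizer $\theta^*$ of $f=\frac1p\sum_{i=1}^p f_i$ on $\mathbb R^d$, starting from $\theta^0$. We write $i(t)$ for the client active in round $t$, and $R=\|\theta^0-\theta^*\|$.

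**Algorithms.** An algorithm is deterministic, knows the constants of the problem, has unlimited memory, and may output any point. We consider two kinds of access to the active client.

- *Gradient model.* One query per round returns the value and the gradient at a chosen point. Here $f_i$ may also be the average objective of a cohort.
- *Local model.* Up to $J$ adaptive queries per round are allowed, with $J$ arbitrary. Each also returns $\operatorname{prox}_{\eta f_i}(z)=\arg\min_\theta\{f_i(\theta)+\|\theta-z\|^2/(2\eta)\}$ for a chosen $\eta>0$.

The local model includes FedAvgM, FedCM and GHBM with any number of local steps.

**Momentum rules.** Let $g^t=\nabla f_{i(t)}(\theta^t)$. By a momentum rule we mean a method that, after initialization, obeys a recursion with constant scalar coefficients:

$$\sum_{j=0}^k P_j\theta^{t-j}=\sum_{j=0}^k Q_jg^{t-j}.\tag{1}$$

### B. Assumptions

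**Assumption III.1 (Strong Convexity and Smoothness).** Every $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $\kappa=L/\mu>1$.

**Assumption III.2 (Cyclic Participation).** $i(t)\equiv t\pmod p$.

No bound on gradient dissimilarity is assumed. Define

$$\sigma=\frac{\kappa+1}{\kappa-1},\qquad N_i(\theta)=\frac{(L+\mu)\theta-2\nabla f_i(\theta)}{L-\mu}.\tag{2}$$

Assumption III.1 holds exactly when every $N_i$ is $1$-Lipschitz, so any $1$-Lipschitz gradient maps $N_i$ define an admissible problem. Its optimum is characterized by

$$\sum_{i=1}^pN_i(\theta^*)=p\sigma\theta^*.\tag{3}$$

### C. Momentum Rule Construction

Let $S(z)=1+z+\dots+z^{p-1}$. Unbounded heterogeneity forces this factor into every convergent momentum rule.

**Proposition III.3.** *Under Assumption III.2, suppose that a rule (1) converges to $0$ on every problem $f_i(\theta)=\frac\mu2\theta^2+G_i\theta$ with $\sum_iG_i=0$. Then $S$ divides $Q(z)=\sum_jQ_jz^j$.*

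*Proof.* Taking limits in (1) along each residue class gives $\sum_jQ_jG_{i(t-j)}=0$ for all $t$. By linearity this holds for $G_i=\omega^{-i}$, where $\omega\ne1$ is any $p$-th root of unity. Hence $Q(\omega)=0$. ∎

For $p\ge2$ this excludes every rule in which $Q$ is a monomial. Classical momentum is such a rule. So is the heavy-ball form of GHBM with one local step and a constant step-size, for any window. The gradient-averaging recursion that motivates GHBM in [3] does contain the factor $S$.

**The rates.** Set

$$\phi_p(\lambda)=\frac{\sinh p\lambda}{\sinh\lambda}=\sum_{j=0}^{p-1}e^{(p-1-2j)\lambda},\qquad \psi(r)=\frac{1+(1-r)^2}{1-(1-r)^2}.$$

Define $\lambda_{\rm g}>0$ for $p\ge1$, and $\lambda_{\rm loc}>0$ for $p\ge2$, by

$$\phi_{p-1}(\lambda_{\rm g})+\psi(e^{-p\lambda_{\rm g}})=p\sigma,\qquad\qquad \phi_p(\lambda_{\rm loc})=p\sigma.\tag{4}$$

Both left-hand sides increase strictly from $p$ to $\infty$, so the roots exist and are unique.

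**The rules.** Each rule is specified by polynomials $a(z)=\sum_ja_jz^j$ and $b(z)=\sum_jb_jz^j$ and a weight $\tau$. In the table, $r=\rho^p$ and $c=\rho r/(2-r^2)$.

| | $\rho$ | $a(z)$ | $b(z)$ | $\tau$ |
|---|---|---|---|---|
| Gradient rule | $e^{-\lambda_{\rm g}}$ | $(1+c\rho z)S(\rho^2z)$ | $\rho^{p-1}(c+\rho z)S(z)$ | $r^2/(1-r^2)$ |
| Local rule | $e^{-\lambda_{\rm loc}}$ | $S(\rho^2z)$ | $\rho^{p-1}S(z)$ | $0$ |

From the model $\theta^t$ and the active client's gradient, form

$$w^t=\tfrac12\big(\theta^t+N_{i(t)}(\theta^t)\big),\quad m^t=\tau(w^t-w^{t-p}),\quad u^t=N_{i(t)}(\theta^t)+m^t,\quad y^t=\theta^t+m^t.\tag{5}$$

The term $m^t$ is a momentum between two consecutive replies of the same client. For $t\ge1$, the model $\theta^t$ is determined by

$$\sum_ja_jy^{t-j}=\sum_jb_ju^{t-j}.\tag{6}$$

One warm-up cycle, not counted in $t$, collects all gradients at $\theta^0$. For $t\le0$ we set $\theta^t=\theta^0$ and define $w^t,m^t,u^t$ by (5), so that $m^t=0$. For these $t$ we set $y^t=\frac1{p\sigma}\sum_iN_i(\theta^0)$.

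**Implementation.** Since $a_0=1$, Eq. (6) reads $y^t-b_0u^t=s^t$, where $s^t=\sum_{j\ge1}(b_ju^{t-j}-a_jy^{t-j})$ is known before round $t$.

For the gradient rule, $b_0=r^2/(2-r^2)$ and $(1-b_0)\tau=2b_0$. The current gradient therefore cancels:

$$y^t-b_0u^t=(1+b_0)(\theta^t-r^2w^{t-p}).\tag{7}$$

The update is thus explicit: $\theta^t=r^2w^{t-p}+(1-r^2/2)s^t$.

For the local rule, $\sigma b_0=S(\rho^2)/p<1$ by (4), and the update is one proximal step:

$$\theta^t=\operatorname{prox}_{\eta f_{i(t)}}\Big(\frac{s^t}{1-\sigma b_0}\Big),\qquad \eta=\frac{2b_0}{(L-\mu)(1-\sigma b_0)}.$$

Then $u^t=(\theta^t-s^t)/b_0$ needs no further query. In both rules clients are stateless, and one vector travels in each direction per round.

**Lemma III.4 (Properties of the filters).** *For both rules:*

1. *$S$ divides $b$, and $a(1)=\sigma b(1)$.*
2. *$a(z/\rho)$ has no zero in $|z|\le1$, and $|a(z/\rho)|=|b(z/\rho)|$ on $|z|=1$.*

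The first property removes heterogeneity from the error dynamics. The second says that the filter conserves energy once signals are rescaled by $\rho^{-t}$. The proof is in Appendix B.

### D. Convergence with One Gradient per Round

**Theorem III.5.** *Let $p\ge1$, $T\ge1$ and $\rho=e^{-\lambda_{\rm g}}$, and let Assumptions III.1 and III.2 hold.*

*(i) On every problem, the gradient rule satisfies*
$$\|\theta^T-\theta^*\|\le\frac{\rho^TR}{(1-\rho^p)\sqrt{1-\rho^2}}.$$

*(ii) For every $R>0$, every $d\ge2(T+1)$ and every algorithm in the gradient model, there is a problem on which the output after $T$ rounds satisfies $\|\hat\theta-\theta^*\|\ge\rho^TR$.*

*Proof sketch.* The rescaled errors circulate between the filter, which conserves energy, and the clients, which can only dissipate it. This gives (i). In the hard instance for (ii), each round reveals at most one coordinate of the minimizer $(\rho,\rho^2,\dots)$. Each client holds a one-function hard instance on the coordinates of its own rounds, and it reverses the $p-1$ coordinates in between. These two parts produce the terms $\psi$ and $\phi_{p-1}$ in (4). The complete proof is in Appendix B. ∎

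For $p=1$, Eq. (4) gives $\rho=1-1/\sqrt\kappa$. For two clients, the case studied in [1], the optimal contraction per cycle is $\rho^2=1-\sqrt{2/(\kappa+1)}$.

### E. Convergence with Unlimited Local Computation

**Theorem III.6.** *Let $p\ge2$, $T\ge1$ and $\rho=e^{-\lambda_{\rm loc}}$, and let Assumptions III.1 and III.2 hold.*

*(i) On every problem, the local rule satisfies*
$$\|\theta^T-\theta^*\|\le\frac{\rho^TR}{(1-\rho^{p-1})\sqrt{1-\rho^2}}.$$

*(ii) For every $R>0$, every $J\ge1$, every $d\ge(J+1)(T+1)$ and every algorithm in the local model, there is a quadratic problem on which the output after $T$ rounds satisfies $\|\hat\theta-\theta^*\|\ge\rho^TR$.*

*Proof sketch.* Part (i) uses the same energy argument. For (ii), each $N_i$ reverses blocks of $p$ coordinates that end at that client's rounds. No amount of local work crosses the end of a block. The complete proof is in Appendix B. ∎

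For $t\ge p$ the local rule takes the form

$$\frac{\sum_{j=0}^{p-1}\rho^{2j}\theta^{t-j}}{\sum_{j=0}^{p-1}\rho^{2j}}=\frac1p\sum_{j=0}^{p-1}\Big(\theta^{t-j}-\frac2{L+\mu}g^{t-j}\Big).$$

It equates a discounted average of the last $p$ models with the plain average of the last $p$ gradient steps. Putting $\theta^{t+1}$ on the left instead gives the unaccelerated method of [8]. The filter has order $p-1$, the least that Prop. III.3 allows.

**Corollary III.7.**

1. *For all $p\ge2$ and $\kappa>1$, we have $e^{-p\lambda_{\rm g}}<1-1/\sqrt\kappa$.*
2. *For fixed $p$, as $\kappa\to\infty$,*
$$\lambda_{\rm g}\sim\sqrt{\frac{12}{(p^2+9p+2)\kappa}},\qquad \lambda_{\rm loc}\sim\sqrt{\frac{12}{(p^2-1)\kappa}}.$$
3. *For fixed $\kappa$, as $p\to\infty$, both $p\lambda_{\rm g}$ and $p\lambda_{\rm loc}$ tend to the positive root of $\sinh\Lambda=\sigma\Lambda$.*

**The value of taking turns.** The best method that uses one full gradient per cycle contracts by $1-1/\sqrt\kappa$. Updating after every client is strictly faster, however heterogeneous the clients are. For large $\kappa$, one cycle is worth $\sqrt{12p^2/(p^2+9p+2)}$ full-gradient steps. This number tends to $2\sqrt3$, so for long cycles no algorithm can match full participation round for round.

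**The value of local steps.** For large $\kappa$, unlimited local work multiplies the exponent by $\sqrt{(p^2+9p+2)/(p^2-1)}$. This factor is $2\sqrt2$ for two clients and tends to $1$ as $p$ grows. In [1], local steps were found not to help two particular methods. For long cycles, they do not improve the best achievable rate either.

### F. Departing from the Cyclic Order

Suppose now that the algorithm chooses $i(t)$ from everything it has seen.

**Theorem III.8.** *Let $p\ge2$ and $\bar\lambda=\sqrt{12/((p^2-1)(\kappa-1))}$. Let $R>0$ and $d\ge(J+1)(T+1)$. For every algorithm in the local model that chooses its clients adaptively, there is a quadratic problem satisfying Assumption III.1 on which, after $T$ rounds,*
$$\|\hat\theta-\theta^*\|\ge\frac{\kappa-1}{p\kappa^2(T+1)}\,e^{-\bar\lambda(T+1)}R.$$
*Moreover, $\bar\lambda\le\lambda_{\rm loc}\sqrt{\kappa/(\kappa-1)}$.*

*Proof sketch.* Each client averages the coordinates between two of its consecutive visits, so the instance can be built as the order unfolds. Optimality forces the logarithms of the $p$ current block averages of the minimizer to stay close together on average. Only one of them changes per round, so their order statistics interlace. This limits how fast the minimizer can decay. The complete proof is in Appendix B. ∎

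The local rule makes one oracle call per round. Hence, as $\varepsilon\to0$, the optimal deterministic number of calls needed to shrink the distance by a factor $\varepsilon$ lies, up to a factor $1+o(1)$, between

$$\sqrt{\frac{(p^2-1)(\kappa-1)}{12}}\,\ln\frac1\varepsilon\qquad\text{and}\qquad\sqrt{\frac{(p^2-1)\kappa}{12}}\,\ln\frac1\varepsilon.$$

By Cor. III.7, gradient calls alone achieve the same leading term, $p\sqrt{\kappa/12}\,\ln(1/\varepsilon)$, when $p$ and $\kappa$ are large.

## IV. Numerical Results

The table gives the contraction of the distance per $p$ rounds at $\kappa=100$. Its entries are evaluations of the formulas above.

| | $p=2$ | $p=10$ | $p=100$ | $p\to\infty$ |
|---|---|---|---|---|
| Best full-gradient method | 0.900 | 0.900 | 0.900 | 0.900 |
| Gradient rule (optimal) | 0.859 | 0.766 | 0.714 | 0.707 |
| Local rule (optimal) | 0.669 | 0.705 | 0.707 | 0.707 |
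| Lower bound for any deterministic order | 0.669 | 0.705 | 0.706 | 0.706 |

With a hundred clients, one gradient per round in a fixed order is nearly as effective as unlimited local work in an adaptively chosen order.

## V. Conclusions

The failure of classical momentum under cyclic participation comes from its single-gradient update. Momentum rules that span a cycle remove heterogeneity entirely and attain the best linear rate available to any deterministic algorithm. Our results assume exact oracles and known $\mu$, $L$ and $p$, and the lower bounds use a dimension that grows with the horizon. The optimal finite-horizon prefactors and the exact rate for adaptive orders remain open.

## Appendix: Deferred Proofs

A tilde denotes the difference from the value that (5) takes on the constant trajectory $\theta^t\equiv\theta^*$. Thus $\tilde\theta^t=\theta^t-\theta^*$, $\tilde y^t=y^t-\theta^*$ and $\tilde u^t=u^t-N_{i(t)}(\theta^*)$, and likewise for $\tilde w^t$. We write $E_t$ for the span of the first $t$ coordinate vectors, with $E_0=\{0\}$.

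### A. Auxiliary Lemmas

**Lemma A.1 (The filter conserves energy).** *Let $\hat a,\hat b$ be real polynomials such that $\hat a_0=1$, $\hat a$ has no zero in $|z|\le1$, and $|\hat a|=|\hat b|$ on $|z|=1$. Let $Y_t,U_t$ be vector sequences, square-summable over $t\le0$, with $\sum_j\hat a_jY_{t-j}=\sum_j\hat b_jU_{t-j}$ for all $t\in\mathbb Z$. Then, for every $T$,*
$$\|Y_T-\hat b_0U_T\|^2\le\sum_{t<T}\big(\|U_t\|^2-\|Y_t\|^2\big).$$

*Proof.* Let $(Y',U')$ agree with $(Y,U)$ for $t<T$. For $t\ge T$, set $U'_t=0$ and continue $Y'$ by the recursion. Then $Y'_T=Y_T-\hat b_0U_T$.

Eventually $Y'$ obeys the homogeneous recursion. Its characteristic roots are the reciprocals of the zeros of $\hat a$, so they lie in the open unit disc. Hence $Y'$ and $U'$ are square-summable on $\mathbb Z$. Their Fourier transforms have equal norms almost everywhere, because $|\hat a|=|\hat b|\ne0$ on the circle. Parseval's identity gives $\sum_t\|Y'_t\|^2=\sum_{t<T}\|U_t\|^2$. Dropping the terms with $t>T$ proves the claim. ∎

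**Lemma A.2 (The clients dissipate energy).** *For both rules and every $T\ge1$,*
$$\sum_{t<T}\rho^{-2t}\big(\|\tilde u^t\|^2-\|\tilde y^t\|^2\big)\le\frac{R^2}{1-\rho^2}.$$

*Proof.* The function $h_i=(f_i-\frac\mu2\|\cdot\|^2)/(L-\mu)$ is convex with $1$-Lipschitz gradient, and $N_i=I-2\nabla h_i$. By [19, Thm. 2.1.5],
$$h_i(x')\ge h_i(x)+\langle\nabla h_i(x),x'-x\rangle+\tfrac12\|\nabla h_i(x')-\nabla h_i(x)\|^2.$$
Put $\gamma_i(x)=\nabla h_i(x)-\nabla h_i(\theta^*)$ and $w_i(x)=x-\nabla h_i(x)$, and define
$$\Psi_i(x)=h_i(x)-h_i(\theta^*)-\langle\nabla h_i(\theta^*),x-\theta^*\rangle-\tfrac12\|\gamma_i(x)\|^2.$$
Expanding the square turns the inequality into
$$\Psi_i(x')\ge\Psi_i(x)+\langle\gamma_i(x),w_i(x')-w_i(x)\rangle.$$

Write $\gamma^t=\gamma_{i(t)}(\theta^t)$ and $\Psi^t=\Psi_{i(t)}(\theta^t)$, and note that $w^t=w_{i(t)}(\theta^t)$. Taking $(x,x')$ to be $(\theta^*,\theta^t)$, $(\theta^t,\theta^*)$ and $(\theta^t,\theta^{t-p})$ in turn gives
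$$\Psi^t\ge0,\qquad\langle\gamma^t,\tilde w^t\rangle\ge\Psi^t,\qquad\langle\gamma^t,w^t-w^{t-p}\rangle\ge\Psi^t-\Psi^{t-p}.$$
We have $\tilde u^t=\tilde\theta^t+m^t-2\gamma^t$ and $\tilde w^t=\tilde\theta^t-\gamma^t$. Hence, for every $t\in\mathbb Z$,
$$\|\tilde\theta^t+m^t\|^2-\|\tilde u^t\|^2=4\langle\gamma^t,\tilde w^t+m^t\rangle\ge4\big[(1+\tau)\Psi^t-\tau\Psi^{t-p}\big].$$

Multiply by $\rho^{-2t}$ and sum over $t<T$. The sums converge because all sequences are bounded for $t\le0$. If $\tau=0$, the right-hand side is nonnegative. Otherwise $\tau=(1+\tau)\rho^{2p}$, and it telescopes to $4(1+\tau)\sum_{t=T-p}^{T-1}\rho^{-2t}\Psi^t\ge0$.

Finally, $\tilde\theta^t+m^t$ equals $\tilde y^t$ for $t\ge1$ and has norm $R$ for $t\le0$. The sum in the lemma is therefore at most $R^2\sum_{t\le0}\rho^{-2t}=R^2/(1-\rho^2)$. ∎

**Lemma A.3 (Resisting oracle).** *Let $\bar f_1,\dots,\bar f_p$ satisfy Assumption III.1 on $\mathbb R^{T+1}$, and let their average have minimizer $x^*\ne0$. Suppose that, for every $t\le T$:*

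- *in the gradient model (where $J=1$), $\nabla\bar f_{i(t)}$ maps $E_{t-1}$ into $E_t$;*
- *in the local model, the gradient and all proximal maps of $\bar f_{i(t)}$ map $E_t$ into itself.*

*Then, for every algorithm, every $R>0$ and every $d\ge(J+1)(T+1)$, some problem on $\mathbb R^d$ forces $\|\hat\theta-\theta^*\|\ge R\,|x^*_{T+1}|/\|x^*\|$. This problem is quadratic if the $\bar f_i$ are.*

*In the local model, the clients may be chosen adaptively and the $\bar f_i$ built along the way, provided that the restriction of $\bar f_{i(t)}$ to $E_t$ is fixed once $i(t)$ is chosen.*

*Proof.* Translate so that $\theta^0=0$. For a matrix $V$ with orthonormal columns $v_1,\dots,v_{T+1}$, let
$$f_i(\theta)=\bar f_i(V^\top\theta)+\tfrac\mu2\|\theta-VV^\top\theta\|^2.$$
This problem satisfies Assumption III.1 and has minimizer $Vx^*$.

Choose $v_t$ once the first query point of round $t$ is announced, orthogonal to all earlier columns and to all query points so far. Choose $v_{T+1}$ at the end in the same way, and also orthogonal to $\hat\theta$. At most $JT+T+1<d$ constraints arise, so these choices are possible.

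For a query $\theta$ in round $t$, the vector $x=V^\top\theta$ lies in $E_t$, and it lies in $E_{t-1}$ for the first query. The three replies are
$$\bar f_i(x)+\tfrac\mu2\|\theta-Vx\|^2,\qquad V\nabla\bar f_i(x)+\mu(\theta-Vx),\qquad V\operatorname{prox}_{\eta\bar f_i}(x)+\frac{\theta-Vx}{1+\eta\mu}.$$
By hypothesis, the replies available in the given model depend only on $v_1,\dots,v_t$ and on the restriction of $\bar f_{i(t)}$ to $E_t$. They are therefore consistent with all later choices. Since $\hat\theta\perp v_{T+1}$, the error is at least $|x^*_{T+1}|$, while $\|\theta^0-\theta^*\|=\|x^*\|$.

For a fixed instance, the initial distance is set to $R$ by first replacing $\bar f_i$ with $s^2\bar f_i(\cdot/s)$, where $s=R/\|x^*\|$. For an instance built along the way, $\|x^*\|$ is known only at the end, and $R$ denotes the resulting initial distance $\|x^*\|$. Thm. III.8 is to be read in this sense, as a bound on the ratio $\|\hat\theta-\theta^*\|/\|\theta^0-\theta^*\|$. ∎

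**Lemma A.4 (One-function chain).** *Let $r\in(0,1)$ and $s>0$, and let $\xi^*=(sr^k)_{k\ge0}$. There is a $1$-Lipschitz gradient map $M$ on $\ell^2$ such that $M(\xi^*)=\psi(r)\xi^*$, and such that $M(\xi)_l=0$ for all $l>k$ whenever $\xi_l=0$ for all $l\ge k$.*

*Proof.* By scaling, take $s=1$. Put
$$\alpha=\frac{1-r}{2-r},\qquad\beta=\frac{(1-r)^2}{r(2-r)},\qquad n_k=\alpha r^ke_k-\beta\sum_{l>k}r^le_l.$$
Let $K$ be the closed convex hull of the $n_k$. It contains $0$, since $n_k\to0$. The function
$$h(\xi)=\max_{n\in K}\big\{\langle n,\xi^*-\xi\rangle-\tfrac12\|n\|^2\big\}-\beta\langle\xi^*,\xi\rangle$$
is convex. Its gradient is $\nabla h(\xi)=-\operatorname{proj}_K(\xi^*-\xi)-\beta\xi^*$, which is $1$-Lipschitz. Hence $M=I-2\nabla h$ is a $1$-Lipschitz gradient map, and $M(\xi^*)=(1+2\beta)\xi^*=\psi(r)\xi^*$.

Suppose that $\xi_l=0$ for $l\ge k$. Let $n$ be the projection of $\xi^*-\xi$ onto $\operatorname{conv}\{n_0,\dots,n_k\}$. Its coordinates with $l>k$ equal $-\beta r^l$. It therefore suffices to show that $n$ is also the projection onto $K$.

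Let $\delta=\xi^*-\xi-n$. Then $\delta_k\ge(1-\alpha)r^k$, and $\delta_l=(1+\beta)r^l$ for $l>k$. With $q=(1-r)/(2-r)^2$, we have
$$\alpha(1-\alpha)=q,\qquad\alpha(1+\beta)=\frac qr,\qquad\beta(1+\beta)\frac{r^2}{1-r^2}=\frac q{1+r}.$$
Consequently, for every $l>k$,
$$\langle\delta,n_l\rangle=\frac{q\,r^{2l-1}}{1+r}\le\frac{q\,r^{2k+1}}{1+r}\le\langle\delta,n_k\rangle.$$
For $l\le k$, the definition of $n$ gives $\langle\delta,n_l\rangle\le\langle\delta,n\rangle$. Thus $\langle\delta,n'-n\rangle\le0$ for all $n'\in K$, which characterizes the projection. ∎

### B. Proofs of Main Theorems

**Proof of Lemma III.4.** The factor $S$ in $b$ is explicit. For the local rule, $p\,a(1)/b(1)=S(\rho^2)/\rho^{p-1}=\phi_p(\lambda_{\rm loc})=p\sigma$.

For the gradient rule, substituting $c$ gives
$$\frac{1+c\rho}{c+\rho}=\frac1\rho\Big(1-\frac{r(1-\rho^2)}{(1+r)(2-r)}\Big).$$
Using $(1-\rho^2)S(\rho^2)=1-r^2$ and $S(\rho^2)/r=1/r+\phi_{p-1}(\lambda_{\rm g})$, we obtain
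$$p\,\frac{a(1)}{b(1)}=\frac{S(\rho^2)}r-\frac{1-r}{2-r}=\phi_{p-1}(\lambda_{\rm g})+\psi(r)=p\sigma.$$

For the second property, the zeros of $S(\rho z)$ have modulus $1/\rho>1$. The polynomial $\rho^{p-1}S(z/\rho)=z^{p-1}S(\rho/z)$ has the same modulus as $S(\rho z)$ on the unit circle. The gradient rule has the additional factors $1+cz$ and $c+z$. These also have equal moduli on the circle, and the first has no zero in the closed disc because $0<c<1$. ∎

**Proof of Thms. III.5(i) and III.6(i).** If $u^t$ is $p$-periodic with mean $\bar u$, then $\sum_jb_ju^{t-j}=b(1)\bar u$, because $S$ divides $b$. By Lemma III.4, such a sequence satisfies (6) together with the constant sequence $y^t=\bar u/\sigma$.

This applies to the initialization for $t\le0$. By (3), it also applies to $y^t=\theta^*$ and $u^t=N_{i(t)}(\theta^*)$. Hence $(\tilde y,\tilde u)$ satisfies (6) for every $t\in\mathbb Z$.

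Apply Lemma A.1 with $Y_t=\rho^{-t}\tilde y^t$, $U_t=\rho^{-t}\tilde u^t$, $\hat a(z)=a(z/\rho)$ and $\hat b(z)=b(z/\rho)$. Together with Lemma A.2, it gives
$$\|\tilde y^T-b_0\tilde u^T\|\le\rho^TB,\qquad B=\frac R{\sqrt{1-\rho^2}}.\tag{8}$$

For the local rule, $\tilde y^T=\tilde\theta^T$, $\|\tilde u^T\|\le\|\tilde\theta^T\|$ and $b_0=\rho^{p-1}$. The left-hand side of (8) is then at least $(1-\rho^{p-1})\|\tilde\theta^T\|$, which proves Thm. III.6(i).

For the gradient rule, (7) and (8) give $\|\tilde\theta^T-r^2\tilde w^{T-p}\|\le\rho^TB$. Also $\|\tilde w^t\|\le\|\tilde\theta^t\|$ for all $t$. The numbers $\epsilon_t=\rho^{-t}\|\tilde\theta^t\|$ thus satisfy $\epsilon_T\le r\epsilon_{T-p}+B$ for $T\ge1$, and $\epsilon_t\le R\le B$ for $t\le0$. Induction gives $\epsilon_T\le B/(1-r)$, which is Thm. III.5(i). ∎

**Proof of Thm. III.6(ii).** Work first in $\ell^2$, with coordinates $s\ge1$, and let $x^*_s=\rho^s$. For client $i$, partition $\mathbb Z$ into the blocks $\{t-p+1,\dots,t\}$ with $t\equiv i\pmod p$. Let $\pi_i$ be the involution that reverses each block, and set
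$$N_i(x)_s=x_{\pi_i(s)},\tag{9}$$
where $x_s$ stands for the constant $\rho^s$ when $s\le0$. This map is affine, and its linear part is symmetric with norm at most $1$. Through (2) it defines a quadratic $\bar f_i$ that satisfies Assumption III.1.

Fix $s$. As $i$ varies, $s$ occupies each position of a block once, so $\pi_i(s)-s$ takes the values $p-1,p-3,\dots,1-p$. Therefore
$$\sum_iN_i(x^*)_s=\phi_p(\lambda_{\rm loc})\rho^s=p\sigma x^*_s,$$
and $x^*$ is the minimizer by (3).

A block of client $i(t)$ ends at $t$, and the constants in (9) occur only in coordinates $s\le t$. Hence $\bar f_{i(t)}$ is a function of the first $t$ coordinates plus a positive quadratic form in the others. Its gradient and proximal maps preserve $E_t$.

Now restrict all functions to $E_T+\mathbb Rx^*$, taking the normalized tail of $x^*$ as the last basis vector. The restriction preserves Assumption III.1, the minimizer, and the above property for $t\le T$. The last coordinate of the minimizer becomes $(\sum_{s>T}\rho^{2s})^{1/2}=\rho^T\|x^*\|$. Lemma A.3 completes the proof. ∎

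**Proof of Thm. III.5(ii).** Again let $x^*_s=\rho^s$, now with $\rho=e^{-\lambda_{\rm g}}$. Define $N_i$ separately on two sets of coordinates.

- On the coordinates $i,i+p,i+2p,\dots$, let $N_i$ be the map of Lemma A.4 with $\xi^*=(\rho^ir^k)_{k\ge0}$.
- The integers $s\not\equiv i\pmod p$ form runs of length $p-1$. Let $\pi_i$ reverse each run, and define $N_i$ on these coordinates by (9), with the same convention for $s\le0$.

This is a direct sum of $1$-Lipschitz gradient maps, so it defines an admissible $\bar f_i$.

Fix $s$. The client with $i\equiv s$ contributes $\psi(r)\rho^s$ to $\sum_iN_i(x^*)_s$. For the other clients, $s$ occupies each position of a run once, so together they contribute $\phi_{p-1}(\lambda_{\rm g})\rho^s$. By (4) and (3), $x^*$ is the minimizer.

Let $x\in E_{t-1}$ and $s>t$. If $s\equiv t\pmod p$, then $N_{i(t)}(x)_s=0$ by Lemma A.4. Otherwise the run containing $s$ lies entirely beyond $t$, and again $N_{i(t)}(x)_s=0$. Thus $\nabla\bar f_{i(t)}$ maps $E_{t-1}$ into $E_t$. Restricting to $E_T+\mathbb Rx^*$ as above and applying Lemma A.3 completes the proof. ∎

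**Proof of Cor. III.7.** For the first claim, choose $\lambda$ so that $r=e^{-p\lambda}=1-1/\sqrt\kappa$. Then $\psi(r)=\sigma$, and
$$\cosh p\lambda=1+\frac{(1-r)^2}{2r}<1+\frac{2(1-r)^2}{r(2-r)}=\psi(r).$$
Hence $\phi_{p-1}(\lambda)+\psi(r)\le(p-1)\cosh p\lambda+\sigma<p\sigma$, so $\lambda_{\rm g}>\lambda$.

For the second claim, both roots tend to $0$ as $\kappa\to\infty$. Insert into (4) the expressions
$$\phi_p(\lambda)=p+\tfrac16p(p^2-1)\lambda^2+O(\lambda^4),\qquad\psi(e^{-p\lambda})=1+2p^2\lambda^2+O(\lambda^3),\qquad\sigma=1+\frac2{\kappa-1},$$
and use $(p-1)(p-2)+12p=p^2+9p+2$.

For the third claim, put $\lambda=\Lambda/p$. After division by $p$, both left-hand sides in (4) are increasing in $\Lambda$ and converge pointwise to the strictly increasing function $\sinh(\Lambda)/\Lambda$. Their roots therefore converge. ∎

**Proof of Thm. III.8.**

*Construction.* Let $n=T+1$. For each client $j$, cut $\{1,\dots,n\}$ into blocks by cutting after every $t$ with $i(t)=j$. Let $\Pi_j$ be the orthogonal projection that replaces each coordinate by the mean over its block. Set
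$$\bar f_j(x)=\frac L2\|x\|^2-\frac{L-\mu}2\langle x,\Pi_jx\rangle-x_1.$$
The Hessian has eigenvalues in $\{\mu,L\}$. Client $i(t)$ has a cut after $t$, so its gradient and proximal maps preserve $E_t$. Its restriction to $E_t$ depends only on $i(1),\dots,i(t)$. Lemma A.3 therefore applies, and it remains to bound $x_n/\|x\|$ for the minimizer $x$, whatever the order.

The minimizer solves $Lx=(L-\mu)Fx+e_1$, where $F=\frac1p\sum_j\Pi_j$. The entries of $F$ are nonnegative. Moreover $F_{s+1,s}>0$, because only one of the $p\ge2$ clients has a cut after $s$. The Neumann series then shows that every $x_s$ is positive and that $x_1\ge1/L$. Strong convexity gives $\|x\|\le1/\mu$, so $x_1\ge\|x\|/\kappa$.

*The block means stay close.* Let $A_{j,s}=(\Pi_jx)_s>0$. The optimality equation gives
$$\sum_jA_{j,s}\le\frac{p\kappa}{\kappa-1}\,x_s.\tag{10}$$
Summing block by block gives $\sum_sx_s/A_{k,s}=n$ for every client $k$. Hence
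$$\frac1n\sum_{s=1}^n\sum_{j,k}\frac{A_{j,s}}{A_{k,s}}\le\frac{p^2\kappa}{\kappa-1}.$$
Let $\ell_s^{1}\le\dots\le\ell_s^{p}$ be the numbers $-\ln A_{j,s}$ in increasing order. Since $e^z+e^{-z}\ge2+z^2$,
$$\frac1n\sum_{s=1}^n\sum_{k>j}(\ell_s^k-\ell_s^j)^2\le\frac{p^2}{\kappa-1}.\tag{11}$$

*The block means move slowly.* From $s$ to $s+1$, only the mean of client $i(s)$ can change. At least $k$ of the $k+1$ smallest values therefore survive, so $\ell_{s+1}^k\le\ell_s^{k+1}$ for $k<p$. Put $D=\ell_n^1-\ell_1^p$. Then
$$\sum_{s=1}^n(\ell_s^{k+1}-\ell_s^k)\ge\sum_{s=1}^{n-1}(\ell_{s+1}^k-\ell_s^k)=\ell_n^k-\ell_1^k\ge D.$$
For $k>j$, the average of $\ell_s^k-\ell_s^j$ over $s$ is thus at least $(k-j)D/n$. If $D>0$, Jensen's inequality and (11) give
$$\frac{D^2}{n^2}\sum_{k>j}(k-j)^2=\frac{D^2}{n^2}\cdot\frac{p^2(p^2-1)}{12}\le\frac{p^2}{\kappa-1}.$$
In every case $D\le n\bar\lambda$.

*Conclusion.* By the definition of $D$,
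$$\max_jA_{j,n}=e^{-D}\min_jA_{j,1}\ge e^{-n\bar\lambda}\,\frac{x_1}n.$$
Combining this with (10) and $x_1\ge\|x\|/\kappa$ gives
$$\frac{x_n}{\|x\|}\ge\frac{\kappa-1}{p\kappa^2n}\,e^{-n\bar\lambda},$$
which is the stated lower bound.

It remains to compare $\bar\lambda$ with $\lambda_{\rm loc}$. The function $\ln(\sinh z/z)-z^2/6$ is decreasing for $z>0$, because $\coth z-1/z\le z/3$. Hence
$$\frac2\kappa\le\ln\sigma=\ln\frac{\sinh p\lambda_{\rm loc}}{p\sinh\lambda_{\rm loc}}\le\frac{(p^2-1)\lambda_{\rm loc}^2}6.$$
This is equivalent to $\bar\lambda\le\lambda_{\rm loc}\sqrt{\kappa/(\kappa-1)}$. ∎
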